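# A diffusion model on which every inexact multi-resolution filter diverges

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-resolution filter (MRF) approximates the Kalman filter for an $n$-dimensional state at cost $\mathcal O(nN^2)$ per time point, and it is exact when $N=n$. We show that no smaller $N$ can guarantee bounded errors. For each grid size, we construct a fully observed diffusion model with slight growth on which the Kalman filter is stable, while the error of every MRF with $N<n$ grows exponentially almost surely. This holds for every positive definite initial covariance, even if partitions and knots are chosen anew from the data at each time point. The growth rate depends on the grid, but for a sparse shear model and $N\le n/2$ it does not. For the shear model with a specified initial covariance, we determine up to a constant factor the fraction of covariances that may be discarded without divergence. Also for specified initial covariances, we obtain divergence with a stationary state when $N<n/2$, and for nearest-neighbor Vecchia and tapered Kalman filters. All results concern filters without covariance inflation.

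## 1 Introduction

Environmental fields are often tracked using state-space models (SSMs) on grids that are too large for the Kalman filter (Kalman, 1960). A common remedy is to replace the forecast covariance matrix at each time point by a matrix with a sparse factor.

The multi-resolution filter (MRF) of Jurek and Katzfuss (2021) does so using a recursive partition of the domain and a set of knots in each region, following Katzfuss (2017). Its factors have at most $N$ nonzero entries per row, and this sparsity survives the update step. The hierarchical Vecchia filter (Jurek and Katzfuss, 2022) represents the same type of approximation by Cholesky factors. The nearest-neighbor Vecchia (NNV) filter (Nag and Katzfuss, 2026) avoids partitions and is considerably more accurate in experiments.

Much more is known about the cost of these filters than about their errors. For certain covariance functions, a single Vecchia approximation is provably accurate with polylogarithmic conditioning sets (Schäfer et al., 2021). A filter, however, feeds each approximation into the next. It is known that a filter with a given block-diagonal covariance need not be stable (Pogorelyuk et al., 2019), but one might hope to cure such failures by a better partition or more knots. Indeed, Jurek and Katzfuss (2021, Sect. 4.1) suggest adding knots until the results settle, and they expect the approximation error often to be small compared to model misspecification.

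Here, we show that no such tuning can give a general guarantee. We fix one correctly specified, time-invariant model with local evolution and pointwise observations, and we prove that *every* MRF other than the exact Kalman filter diverges on it. Discarding a single covariance per time point suffices. Yet the exact steady-state forecast covariance is the identity plus a rank-one matrix, with condition number at most 4. The failure is also invisible in the filter's own covariances: they remain bounded, and each approximation eventually has a total Kullback–Leibler (KL) error of at most $1/2000$.

The example is built on a nearly conserved quantity, the total mass of a diffusing field. Uncertainty about the mass is spread thinly over all $n^2$ covariances. We prove that discarding some of them drains this uncertainty, so that the filter gives the data too little weight to control a slowly growing error. We also prove a converse, give an example with a stationary state, and extend the result to the NNV filter. These three further results assume a particular initial covariance. Covariance inflation is not allowed in any of our results.

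Section 2 reviews the MRF, and Section 3 introduces the models. Section 4 states the results for the MRF. Section 5 treats other filters and related work, and Section 6 concludes. All proofs are in Appendix A.

## 2 State-space models and the multi-resolution filter

### 2.1 State-space model

For $t=1,2,\ldots$, consider
$$
y_t=Hx_t+v_t,\quad v_t\sim\mathcal N(0,R),\qquad\qquad x_t=Ax_{t-1}+w_t,\quad w_t\sim\mathcal N_n(0,Q).
$$
The initial state $x_0\sim\mathcal N_n(\mu_{0|0},\Sigma_{0|0})$ and all noise terms are independent, and all covariance matrices are positive definite. Define
$$
D:=H'R^{-1}H,\qquad \Sigma_*:=(I+D)^{-1}.
$$
Both matrices are diagonal in our examples. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm.

### 2.2 Partitions, knots, and the decomposition

A *design* is a recursive partition of the state indices into regions, together with an assignment of each index as a knot of exactly one region that contains it. We allow any number of resolutions, subregions, and knots. Let $N$ be the largest total number of knots in a chain of nested regions. With $r_j$ knots per region at resolution $j$, this is $N=\sum_j r_j$.

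Given a design, the multi-resolution decomposition (MRD) of a covariance matrix $\Sigma$ returns a sparse factor $B$. We only need the product $\Pi(\Sigma):=BB'$, which can be described recursively. If the domain is not subdivided, then $\Pi(\Sigma)=\Sigma$. Otherwise, let the first block of $\Sigma$ correspond to the knots at resolution 0, and put $Z=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}$. Then
$$
\Pi(\Sigma)=\begin{pmatrix}\Sigma_{11}&\Sigma_{12}\\ \Sigma_{21}&\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}+\hat Z\end{pmatrix},\qquad \hat Z=\operatorname{blockdiag}\big(\Pi_j(Z_j)\big),\tag{1}
$$
where $Z_j$ is the diagonal block of $Z$ for subregion $j$, and $\Pi_j$ uses the design within that subregion.

**Definition 1.** Two indices are *linked* if they are knots of equal or nested regions. The *discarded fraction* of a design is the proportion of the $n^2$ ordered pairs of indices that are not linked.

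The MRD reproduces the covariances of linked pairs (Lemma 1). If $N=n$, all pairs are linked and the MRD is exact. In general, order any $m\ge N$ indices from coarse to fine resolution. Each is linked to at most $N-1$ earlier ones, so the number of unlinked ordered pairs among them is at least
$$
2\sum_{i=N+1}^m(i-N)\ \ge\ (m-N)^2.\tag{2}
$$
In particular, the discarded fraction is at least $(1-N/n)^2$.

### 2.3 The filter

In terms of covariance matrices, the MRF is as follows.

> **Algorithm 1: Multi-resolution filter**
>
> Replace $\Sigma_{0|0}$ by $\Pi(\Sigma_{0|0})$. For $t=1,2,\ldots$:
>
> 1. **Forecast step.** Set $\mu_{t|t-1}=A\mu_{t-1|t-1}$, $\ \Sigma_t^F=A\Sigma_{t-1|t-1}A'+Q$, and $P_t=\Pi(\Sigma_t^F)$.
> 2. **Update step.** Set $K_t=P_tH'(HP_tH'+R)^{-1}$, $\ \mu_{t|t}=\mu_{t|t-1}+K_t(y_t-H\mu_{t|t-1})$, and $\Sigma_{t|t}=(P_t^{-1}+D)^{-1}$.

The original MRF uses one design throughout. We let the design at time $t$ be any measurable function of $t$ and $y_1,\ldots,y_t$.

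**Definition 2.** A filter *diverges at rate* $\rho>1$ if $\liminf_{t\to\infty}\rho^{-t}\|x_t-\mu_{t|t}\|>0$ almost surely.

## 3 Two models with a nearly conserved quantity

### 3.1 Transport

Consider a grid of $m$ sites, and let $\phi=m^{-1/2}(1,\ldots,1)'$. We use a transport matrix $W$ that conserves mass and damps all other modes.

**Assumption 1.** $W\phi=W'\phi=\phi$ and $\|W-\phi\phi'\|^2\le1-\gamma$ for some $\gamma\in(0,1]$.

We have two examples in mind.

**Diffusion.** On a periodic $d$-dimensional grid with $m=L^d$ sites, $L\ge3$, let $W$ give weight $1/2$ to a site and $1/(4d)$ to each of its nearest neighbors. The eigenvalues are $1-d^{-1}\sum_j\sin^2(\pi k_j/L)$ for $k\in\{0,\ldots,L-1\}^d$. Hence we may take $\gamma=4m^{-2/d}/d$.

**Shear.** On a periodic $L\times L$ grid, let $W$ give weight $1/2$ to the site $(i,j)$. Let it give weight $1/16$ to each image of that site under the four maps
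$$
(i,j)\mapsto(i+2j,j),\quad(i+2j+1,j),\quad(i,j+2i),\quad(i,j+2i+1)
$$
and their inverses. The second-largest adjacency eigenvalue of the underlying 8-regular graph is at most $5\sqrt2$ (Gabber and Galil, 1981; see Hoory et al., 2006, Thm. 8.2). Hence we may take $\gamma=1/10$ for every $L$.

### 3.2 The models

Fix a growth parameter $0<\eta\le\gamma/20000$, and put $b=\eta/2$.

**Model I (one field, observed everywhere).** Let $n=m$, $\chi=\phi$, and
$$
A=\lambda W,\qquad\lambda=\sqrt{(1+\eta)(1+b)},\qquad H=I,\qquad R=b^{-1}I.
$$

**Model II (two fields, one observed).** Let $n=2m$ and $\bar b=\sqrt{1-b^2}$. Put $\chi_0=(\bar b,b)'$, $\chi=\chi_0\otimes\phi$, and
$$
A=\frac{\sqrt{1+\eta}}{b\sqrt{1+b^2\bar b^2}}\ \big(\chi_0\,(b,-\bar b)\big)\otimes W,\qquad H=(0,1)\otimes I,\qquad R=\frac{b^4}{1-b^4}\,I.
$$

In both models, the innovation covariance is
$$
Q=I-A\Sigma_*A'+2\eta\chi\chi',
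$$
which is positive definite by (5) below.

For the two examples of $W$, the matrix $A$ has a bounded number of nonzero entries per row, and the observations are pointwise with independent noise. These are the conditions under which the MRF costs $\mathcal O(nN^2)$ per time point.

At $\eta=0$, the evolution in Model I is $x_t=Wx_{t-1}+w_t$ with $Q=I-WW'$. The noise then only moves mass between sites, and $\phi'x_t$ is conserved. A positive $\eta$ adds weak growth and weak observations.

Neither model poses any difficulty for exact inference.

**Proposition 1.** *Under Assumption 1, the mean squared error of the Kalman filter is bounded over time in both models. Moreover:*

1. *In Model I with $\Sigma_{0|0}=\Sigma_*$, the exact forecast covariance is $I+(p_t-1)\phi\phi'$ with $1\le p_t\le4$.*
2. *In Model II, $A^2=0$. Thus, for $t\ge2$, the state $x_t=w_t+Aw_{t-1}$ is stationary.*

## 4 Divergence of the multi-resolution filter

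### 4.1 Every inexact design fails

The following is our main result.

**Proposition 2.** *Consider Model I under Assumption 1, with any initial mean and any positive definite initial covariance. Suppose that every design used has discarded fraction at least $\omega$, where*
$$
\eta\le\gamma\omega/20000.
$$
*Then the MRF diverges at rate $1+\eta/8$. Moreover, there is a nonrandom $t_0$ such that, for all $t\ge t_0$,*
$$
\|P_t-I\|\le\tfrac1{20},\qquad \mathrm{KL}\big(\mathcal N(0,\Sigma_t^F)\,\|\,\mathcal N(0,P_t)\big)\le\tfrac1{2000}.
$$

By (2), we can choose $\eta$ before knowing the designs. Table 1 gives three such choices.

| Transport | Designs that all diverge | Growth parameter $\eta$ |
|---|---|---|
| Diffusion | $N<n$ | $n^{-2-2/d}/(5000d)$ |
| Diffusion | $N\le n/2$ | $n^{-2/d}/(20000d)$ |
| Shear | $N\le n/2$ | $1/800000$ |

*Table 1: Instances of Proposition 2. The constants have not been optimized.*

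The first row is best possible, because $N=n$ gives the Kalman filter. On a fixed domain, one diffusion step represents a time increment of order $n^{-2/d}$, so the second row gives a growth rate per unit of physical time that does not depend on the grid. In the third row, the rate per step, the noise variance, and our bounds on the condition numbers are all independent of $n$. In each case, bounded error requires an $N$ for which $nN^2$ is cubic in $n$.

The mechanism can be seen along $\phi$. A filter with forecast covariance $I+(p-1)\phi\phi'$ multiplies its error in this direction by
$$
\frac{\lambda}{1+bp}\approx1+\frac{\eta(3-2p)}4
$$
at each step. Stability therefore requires $p$ to exceed roughly $3/2$. The Kalman filter raises $p$ in steps of order $\eta$ to about $3.56$. However, the inverse of $I+(p-1)\phi\phi'$ is dense when $p\ne1$, whereas the inverse of $P_t$ must have zeros. The MRD thus converts part of the excess variance into other spatial patterns, which the transport then damps. The proof shows that this loss holds $p$ near 1.

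### 4.2 The critical discarded fraction

Proposition 2 has a converse, which also holds for all designs.

**Proposition 3.** *There is an absolute constant $c>0$ with the following property. Consider Model I under Assumption 1, with $\Sigma_{0|0}=\Sigma_*$. If every design used has discarded fraction at most $c\eta\sqrt\gamma$, then the MRF satisfies $\sup_t\mathrm E\|x_t-\mu_{t|t}\|^2<\infty$.*

For the shear model with this initial covariance, the critical discarded fraction is therefore of exact order $\eta$, wherever the knots are placed.

This can be restated in terms of $N$. A design with two subregions of $k$ knots each, and all other knots at resolution 0, has $N=n-k$ and discarded fraction $2k^2/n^2$. Together with (2), this shows that, when $n\sqrt\eta$ is large, the smallest $N$ that allows bounded error satisfies
$$
1-N/n\asymp\sqrt\eta.
$$

### 4.3 Divergence with a stationary state

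In Model I, the state itself grows. This is not necessary.

**Proposition 4.** *Consider Model II under Assumption 1, with $\Sigma_{0|0}=\Sigma_*$. Suppose that every design used has $N\le N_0$, where $N_0<n/2$ and*
$$
\eta\le\gamma(1-2N_0/n)^2/40000.
$$
*Then the conclusions of Proposition 2 hold with $t_0=1$.*

Here, the estimate zero has bounded mean squared error, while the MRF mean grows exponentially.

## 5 Connections to existing methods

### 5.1 Projection filters

The proofs of Propositions 2–4 use only two properties of $\Pi$: it reproduces the entries in a symmetric set containing the diagonal, and its inverse vanishes outside that set. These properties define covariance selection on an arbitrary graph (Dempster, 1972). Hence, Propositions 2 and 3 apply to every filter that projects its forecast distribution onto a Gaussian graphical model by matching moments. Examples are the hierarchical Vecchia filter and the low-rank-plus-diagonal filter of Jurek and Katzfuss (2021, Sect. 7).

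### 5.2 Nearest-neighbor Vecchia and tapered filters

General Vecchia approximations do not match moments in this sense, and they need a separate argument. Fix any ordering and any upper-triangular sparsity pattern containing the diagonal. Let $\mathcal K_i$ be the index set of column $i$, and let $T$ be the zero-one matrix of the symmetrized pattern. The Vecchia approximation is $P_t=(UU')^{-1}$, where the nonzero part of column $i$ of $U$ is
$$
\big(e'\,\Sigma_t^F[\mathcal K_i,\mathcal K_i]^{-1}e\big)^{-1/2}\ \Sigma_t^F[\mathcal K_i,\mathcal K_i]^{-1}e,\qquad e=(0,\ldots,0,1)'.\tag{3}
$$
We consider three modifications of Algorithm 1.

- The *Vecchia filter* uses this $P_t$ and leaves the update step unchanged.
- The *NNV filter* (Nag and Katzfuss, 2026) uses the same $P_t$ and mean update, which we take to be computed exactly. It then finds the upper-triangular incomplete Cholesky factor $\tilde U$ on the same pattern, with $\tilde U\tilde U'\approx UU'+D$. It sets $\Sigma_{t|t}=\hat L\hat L'$, where $\hat L$ minimizes $\|I-\hat L\tilde U'\|_F$ over a lower-triangular pattern containing that of $\tilde U'$.
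- The *tapered Kalman filter* uses the entrywise product $P_t=T\circ\Sigma_t^F$, where $T$ is now any correlation matrix, and leaves the update step unchanged.

**Proposition 5.** *There is an absolute constant $c>0$ with the following property. Consider Model I under Assumption 1, with $\Sigma_{0|0}=\Sigma_*$. If $n^{-2}\|T\|_F^2\le1-\omega$ for some $\omega>0$, and $\eta\le c\gamma^2\omega^2$, then each of the three filters diverges at rate $1+\eta/8$.*

Taking $\omega=2/n^2$ gives one model on which the NNV filter diverges for every ordering and every incomplete pattern. For the shear model, the rate is independent of $n$ when all $|\mathcal K_i|\le n/2$.

### 5.3 Earlier results on divergence

Divergence of the Kalman filter under a misspecified model is classical (Fitzgerald, 1971). Kelly et al. (2015) construct a nonlinear model on which an ensemble Kalman filter diverges. Closest to our setting, Pogorelyuk et al. (2019) study a filter with a given block structure. They prove that its gain converges, and they note that the limiting filter may be unstable. Bishop et al. (2018) analyze perturbed and projected Kalman–Bucy filters. We are not aware of an earlier example in which one correctly specified model defeats all sparsity patterns.

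Combining contraction of the KL divergence with a projection step goes back to Boyen and Koller (1998), who used it to bound the error of approximate filters for finite Markov chains. We use it to show that the filter is attracted to the wrong covariance. There is no conflict with their bound, which assumes that the projection error is small when averaged under the *true* posterior. Proposition 2 shows that, in Gaussian SSMs, a small error relative to the filter's own forecast is not enough.

## 6 Conclusions and future work

We showed that the MRF's guarantee on cost cannot be supplemented by a general guarantee of bounded error, for any rule that selects designs with $N<n$. The same obstruction applies to the NNV filter.

The obstruction lies in how the sparse factor is chosen, and it is not a lower bound for all fast algorithms. In Model I, the exact forecast covariance in Proposition 1 has the factor $(I,\sqrt{p_t-1}\,\phi)$, with two nonzero entries per row. Even the fixed, inflated choice $P_t=3I$ is stable, because $\lambda<1+3b$. This suggests carrying nearly conserved quantities as separate columns of the factor, or using approximations that never understate a variance.

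Our innovations nearly conserve mass, and our growth rates are small. The results therefore do not contradict the good performance reported in experiments with Matérn innovations. Whether the MRF is stable over long horizons in such models is not settled here.

## Appendix A: Proofs

Let $f(p)=p-1-\log p$. This function is convex, vanishes at 1, and satisfies
$$
\frac{(p-1)^2}{2\max(1,p)}\le f(p)\le\frac{(p-1)^2}{2\min(1,p)}.
$$
For positive definite $P$ and $P_0$, let $\Phi(P,P_0)$ be the sum of $f$ over the eigenvalues of $P_0^{-1}P$. This is twice $\mathrm{KL}(\mathcal N(0,P)\,\|\,\mathcal N(0,P_0))$. Write $\Phi(P)=\Phi(P,I)$. For a unit vector $u$, define
$$
\Omega_u(p)=I+(p-1)uu',\qquad\Delta_u(P)=\Phi(P)-f(u'Pu).
$$
Direct calculation gives, for every $p>0$,
$$
\Phi\big(P,\Omega_u(p)\big)=\Delta_u(P)+f(u'Pu/p).\tag{4}
$$
Taking $p=u'Pu$ shows that $\Delta_u(P)\ge0$.

We use Ostrowski's theorem (Horn and Johnson, 2013, Sect. 4.5): if $X$ is symmetric and $C$ is square, the $k$th largest eigenvalue of $CXC'$ is $\theta_k$ times that of $X$, with $0\le\theta_k\le\|C\|^2$.

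In Model I, $\Sigma_*=(1+b)^{-1}I$, and we set $\psi=\phi$. In Model II, $\Sigma_*=\operatorname{diag}(1,b^4)\otimes I$, and we set $\psi=\psi_0\otimes\phi$ with $\psi_0=(1,-b\bar b)'/\sqrt{1+b^2\bar b^2}$. The matrix $G:=A\Sigma_*^{1/2}$ equals $\sqrt{1+\eta}\,W$ or $\sqrt{1+\eta}\,(\chi_0\psi_0')\otimes W$, respectively. In both models, therefore,
$$
G=\sqrt{1+\eta}\,\chi\psi'+G_\perp,\qquad Q=\eta\chi\chi'+(I-\chi\chi'-G_\perp G_\perp'),\tag{5}
$$
where $G_\perp\psi=0$, $G_\perp'\chi=0$, and $\|G_\perp\|^2\le(1+\eta)(1-\gamma)\le1-\gamma/2$.

### A.1 Lemmas

The first lemma is the Pythagorean identity for moment matching (Dempster, 1972; Csiszár, 1975), specialized to the MRD.

**Lemma 1.** *The matrix $P=\Pi(\Sigma)$ is positive definite and agrees with $\Sigma$ on linked pairs, and $P^{-1}$ vanishes on unlinked pairs. Consequently,*
$$
\Phi(\Sigma)=\Phi(P)+\Phi(\Sigma,P).
$$

*Proof.* We use induction on the number of resolutions in (1). Knots at resolution 0 are linked to every index, and their rows are unchanged. On the remaining indices, $P-\Sigma=\hat Z-Z$, which vanishes on linked pairs. The Schur complement of $\Sigma_{11}$ in $P$ is $\hat Z$. Hence $P$ is positive definite, and the lower right block of $P^{-1}$ is $\hat Z^{-1}$, which vanishes on unlinked pairs.

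It follows that $\operatorname{tr}P=\operatorname{tr}\Sigma$ and $\operatorname{tr}(P^{-1}\Sigma)=n$. Thus, $\Phi(\Sigma)-\Phi(P)$ and $\Phi(\Sigma,P)$ both equal $\log\det P-\log\det\Sigma$. ∎

**Lemma 2.** *If $V=(P^{-1}+D)^{-1}$ and $V_0=(P_0^{-1}+D)^{-1}$, then $\Phi(V,V_0)\le\Phi(P,P_0)$.*

*Proof.* The matrix $C=V_0^{1/2}P_0^{-1/2}$ has norm at most 1, and
$$
V_0^{1/2}V^{-1}V_0^{1/2}-I=C\big(P_0^{1/2}P^{-1}P_0^{1/2}-I\big)C'.
$$
By Ostrowski's theorem, each eigenvalue of $V_0^{-1}V$ lies between 1 and the corresponding eigenvalue of $P_0^{-1}P$. ∎

The next lemma is a conditional form of the familiar contraction of KL divergence under a Gaussian autoregression.

**Lemma 3.** *Let $V$ be positive definite, $p=\psi'V\psi$, and $\Sigma=GVG'+Q$. Then*
$$
\chi'\Sigma\chi=(1+\eta)p+\eta,\qquad\Delta_\chi(\Sigma)\le(1-\gamma/2)\,\Delta_\psi(V).
$$

*Proof.* In an orthonormal basis starting with $\psi$, let $V$ have blocks $p$, $k$, and $V_{22}$. With $Z=V_{22}-kk'/p$,
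$$
\Delta_\psi(V)=\operatorname{tr}V_{22}-(n-1)-\log\det Z=\|k\|^2/p+\Phi(Z).
$$
The middle expression is nonincreasing in $p$ when the other blocks are fixed.

By (5), in an orthonormal basis starting with $\chi$, the blocks of $\Sigma$ are
$$
(1+\eta)p+\eta,\qquad\sqrt{1+\eta}\,G_\perp k,\qquad I+G_\perp(V_{22}-I)G_\perp',
$$
where $G_\perp$ is viewed as a map from $\psi^\perp$ to $\chi^\perp$. Lowering the first block to $(1+\eta)p$ gives
$$
\Delta_\chi(\Sigma)\le\|G_\perp k\|^2/p+\Phi\big(I+G_\perp(Z-I)G_\perp'\big).
$$
The claim follows from $\|G_\perp\|^2\le1-\gamma/2$, Ostrowski's theorem, and the convexity bound $f(1+\theta x)\le\theta f(1+x)$ for $0\le\theta\le1$. ∎

The following lemma is where sparsity enters. A matrix with zeros in its inverse cannot differ from the identity only in a widely spread direction.

**Lemma 4.** *Let $V$ be positive definite, and suppose that $V^{-1}$ vanishes on a set $\mathcal U$ of off-diagonal pairs with $\sum_{(i,j)\in\mathcal U}\psi_i^2\psi_j^2\ge\omega$. Put $p=\psi'V\psi$ and $q=|p-1|/\max(1,p)$. Then*
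$$
\Delta_\psi(V)\ge\omega q^2/8.
$$

*Proof.* Write $\Delta=\Delta_\psi(V)$ and $\Omega=\Omega_\psi(p)$. Because $\omega q^2\le1$, we may assume that $\Delta<1/8$.

By (4), $Y=\Omega^{-1/2}V\Omega^{-1/2}$ satisfies $\Phi(Y)=\Delta$. Since $f(1/2)>1/8$, every eigenvalue $y$ of $Y$ exceeds $1/2$, and so $(1/y-1)^2\le8f(y)$. Hence,
$$
\|V^{-1}-\Omega^{-1}\|_F^2\le\|\Omega^{-1}\|^2\,\|Y^{-1}-I\|_F^2\le8\Delta\max(1,p^{-2}).
$$
On $\mathcal U$, the entries of $V^{-1}-\Omega^{-1}$ are $(1-1/p)\psi_i\psi_j$. The left side is therefore at least $\omega(1-1/p)^2$, and rearranging gives the claim. ∎

The last lemma turns a bound on the covariances into divergence of the mean.

**Lemma 5.** *In either model, consider a filter that updates its mean as in Algorithm 1, using symmetric matrices $P_t$ that may depend on $y_1,\ldots,y_t$. If $\|P_t-I\|\le1/20$ for all $t\ge t_0$, with $t_0$ nonrandom, then the filter diverges at rate $\rho=1+\eta/8$.*

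*Proof.* The vector $z_t=A(x_t-\mu_{t|t})$ satisfies
$$
z_t=F_t(z_{t-1}+w_t)-AK_tv_t,\qquad F_t=A(I+P_tD)^{-1}.\tag{6}
$$
Let $\mathcal V=\mathbb R^m$ in Model I and $\mathcal V=\chi_0\otimes\mathbb R^m$ in Model II. This space contains $\chi$ and every $z_t$. Assume $t\ge t_0$ throughout.

*Step 1: Expansion.* The matrix $F=A\Sigma_*$ has norm at most $\sqrt{1+\eta}$. It acts on $\mathcal V$ as $\Lambda W$, where
$$
\Lambda=\sqrt{\frac{1+\eta}{1+b}}\quad\text{(Model I)},\qquad\Lambda=\frac{\sqrt{1+\eta}\ \bar b\,(1-b^4)}{\sqrt{1+b^2\bar b^2}}\quad\text{(Model II)}.
$$
In both cases, $1+\eta/5\le\Lambda\le1+\eta$.

With $E=P_t-I$ and $\Theta=I-\Sigma_*$, we have
$$
F_t=F(I+E\Theta)^{-1}=F-F(I+E\Theta)^{-1}E\Theta.
$$
Also, $\|\Theta\|\le1$, and $\|\Theta z\|\le b\|z\|$ for $z\in\mathcal V$. For such $z$,
$$
\|(F_t-F)z\|\le\sqrt{1+\eta}\,\frac b{19}\|z\|\le\frac\eta{36}\|z\|.
$$

Define $a(z)=|\chi'z|$, $a_\perp(z)=\|(I-\chi\chi')z\|$, and $h=a-a_\perp$. The function $h$ is 2-Lipschitz. With $\rho_0=1-\gamma/4$, we obtain for $z\in\mathcal V$
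$$
\begin{aligned}
h(F_tz)&\ge(\Lambda-\eta/18)\,a(z)-(\Lambda\sqrt{1-\gamma}+\eta/18)\,a_\perp(z)\\
&\ge\rho\,a(z)-\rho_0\,a_\perp(z)\ \ge\ \max\{\rho h(z),\rho_0h(z)\}.
\end{aligned}\tag{7}
$$

*Step 2: The noise.* The matrices $F_t$ and $K_t$ are bounded by nonrandom constants. By (6) and (7), $h_t=h(z_t)$ satisfies
$$
h_t\ge\max(\rho h_{t-1},\rho_0h_{t-1})-\xi_t,\qquad\xi_t=C(\|w_t\|+\|v_t\|),\tag{8}
$$
for a constant $C$ that depends on the model. The $\xi_t$ are independent, identically distributed, and integrable.

By (8), the negative part of $h_t$ obeys $h_t^-\le\rho_0h_{t-1}^-+\xi_t$. Iterating and applying Fatou's lemma gives $\liminf_th_t^-<\infty$ almost surely.

Let $\mathcal F_t$ be generated by $x_0$ and the noise up to time $t$, and put $s_0=4\,\mathrm E\xi_1/(\rho-1)$. Fix $s>0$, and suppose that $h_t\ge-s$. Adding $\pm s'\chi$ to $z_t$, with the sign of $\chi'z_t$, raises $h$ by $s'$. By (6) and (7), there is thus an $s'$, depending on $s$ but not on $t$, such that $h_{t+1}\ge s_0$ whenever $\|w_{t+1}\mp s'\chi\|\le1$ and $\|v_{t+1}\|\le1$. Because $Q$ is positive definite, this event has conditional probability $\pi(s)>0$ given $\mathcal F_t$.

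By Markov's inequality, the event $\sum_{j\ge1}\rho^{-j}\xi_{t+1+j}\le s_0/2$ has probability at least $1/2$, and it is independent of $\mathcal F_{t+1}$. If both events occur, (8) gives $h_{t+1+j}\ge\rho^js_0/2$ for all $j$. This implies divergence, because $h(z)\le\|z\|$.

The conditional probability of divergence given $\mathcal F_t$ is therefore at least $\pi(s)/2$ on $\{h_t\ge-s\}$. Almost surely, $h_t\ge-s$ infinitely often for some integer $s$. Lévy's zero-one law completes the proof. ∎

### A.2 Proofs of the propositions

*Proof of Proposition 1.* In Model I, the exact filtering covariance is at most $R$, so the error is bounded. If $\Sigma_{0|0}=\Sigma_*$, the first forecast covariance is $\Omega_\phi(1+2\eta)$. One Kalman cycle maps $\Omega_\phi(p)$ to $\Omega_\phi(\Psi(p))$, where
$$
\Psi(p)=\frac{(1+\eta)(1+b)p}{1+bp}+\eta=p+\eta\,\frac{(2+3p-p^2)/2+\eta p}{1+bp}.
$$
The function $\Psi$ is increasing, and
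$$
\Psi(p)\ge p+0.9\eta\quad(1\le p\le3),\qquad\Psi(4)\le4-0.9\eta.\tag{9}
$$
Hence $\Psi$ maps $[1,4]$ into itself.

In Model II, $(b,-\bar b)\chi_0=0$ gives $A^2=0$. The mean squared error of the Kalman filter is at most that of the estimate zero, which is bounded. ∎

*Proof of Proposition 2.* Put $\kappa=\gamma\omega$, $\Phi_t=\Phi(\Sigma_t^F)$, and $V_t=\Sigma_*^{-1/2}\Sigma_{t|t}\Sigma_*^{-1/2}$. Lemma 1, together with Lemma 2 for $P_0=I$, gives
$$
\Phi(V_t)\le\Phi(P_t)\le\Phi_t.\tag{10}
$$
We will show that
$$
\Phi_{t+1}\le\Phi_t-\frac\kappa{256}\Big(\min(\Phi_t,1)-\frac1{2000}\Big).\tag{11}
$$

Let $p=\psi'V_t\psi$, $q=|p-1|/\max(1,p)$, and $\Delta=\Delta_\psi(V_t)$. Because $D$ and $\Sigma_*$ are diagonal, $V_t^{-1}$ vanishes on the pairs that are unlinked at time $t$. Since $\psi_i^2=1/n$, Lemma 4 gives $\Delta\ge\omega q^2/8$.

Next, $\Sigma_{t+1}^F=GV_tG'+Q$. Put $p^+=p+\eta(1+p)$, which is at most $(1+2\eta)\max(1,p)$. By convexity,
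$$
f(p^+)-f(p)\le\eta(1+p)(1-1/p^+)\le\eta(1+p)\min(1,q+2\eta).
$$
Lemma 3 now yields
$$
\Phi_{t+1}\le\Phi(V_t)-\frac\gamma2\Delta+\eta(1+p)\min(1,q+2\eta).\tag{12}
$$

*Case $p\le5$.* The last term in (12) is at most
$$
6\eta q+12\eta^2\le\frac{\kappa q^2}{64}+\frac{600\eta^2}\kappa,
$$
while $\gamma\Delta/2\ge\gamma\Delta/4+\kappa q^2/32$.

We also have $\min(f(p),1)\le4q^2$. This is clear for $q\ge1/2$, and for $q<1/2$ the upper bound on $f$ gives $f(p)\le2q^2$. Since $\Phi(V_t)=\Delta+f(p)$, it follows that
$$
\Phi_{t+1}\le\Phi(V_t)-\frac\kappa{256}\min(\Phi(V_t),1)+\frac{600\eta^2}\kappa.
$$
The right side is increasing in $\Phi(V_t)$, and $\eta\le\kappa/20000$ implies $600\eta^2/\kappa\le\kappa/(256\cdot2000)$. Together with (10), this proves (11).

*Case $p>5$.* Here we use the observations. In Model I, each eigenvalue $x$ of $P_t$ corresponds to an eigenvalue $y=(1+b)x/(1+bx)$ of $V_t$. This value lies between 1 and $x$, and $x-y=bx(y-1)$. The largest eigenvalue satisfies $y\ge p$, so
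$$
\Phi(P_t)-\Phi(V_t)\ge f(x)-f(y)\ge(1-1/y)(x-y)\ge b(p-1)^2\ge\eta(1+p).
$$
By (12) and $q>4/5$, we get $\Phi_{t+1}\le\Phi_t-\gamma\Delta/2\le\Phi_t-\kappa/25$, which implies (11).

*Conclusion.* By (11), $\Phi_t$ decreases by at least $\kappa/512000$ per step while it exceeds $1/1000$. Once it is at most $1/1000$, it stays so, because the right side of (11) is increasing in $\Phi_t$. Hence $\Phi_t\le1/1000$ for all $t\ge t_0$, with $t_0$ nonrandom.

For these $t$, Lemma 1 gives the KL bound and $\Phi(P_t)\le1/1000$. Since $f(1\pm1/20)\ge1/840$, we have $\|P_t-I\|\le1/20$, and Lemma 5 applies. ∎

*Proof of Proposition 3.* Let $\omega=c\eta\sqrt\gamma$. We drop the subscript $\phi$ from $\Delta$ and $\Omega$, and all implied constants are absolute. Put $p_t=\phi'\Sigma_t^F\phi$. We show by induction that
$$
1\le p_t\le4,\qquad\Delta(\Sigma_t^F)\le\delta:=2C_1\omega/\gamma,\tag{13}
$$
where $C_1$ is specified below. Since $\eta\le\gamma$, we have $\delta\le2C_1c$, so we may assume $\delta\le1$. At $t=1$, (13) holds because $\Sigma_1^F=\Omega(1+2\eta)$.

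*Decomposition.* By (13) and Lemma 1, $\Phi(P_t)\le\Phi(\Sigma_t^F)\le f(4)+1$. The eigenvalues of both matrices thus lie in a fixed compact interval in $(0,\infty)$. For matrices with eigenvalues in this interval, the lower bound on $f$ gives $\|P-P_0\|_F^2=\mathcal O(\Phi(P,P_0))$.

Let $\ell=\Phi(\Sigma_t^F,P_t)$ and $\hat p=\phi'P_t\phi$. The difference $\Sigma_t^F-P_t$ has at most $\omega n^2$ nonzero entries. By the Cauchy–Schwarz inequality,
$$
|\hat p-p_t|\le\sqrt\omega\,\|\Sigma_t^F-P_t\|_F=\mathcal O(\sqrt{\omega\ell}).
$$
Lemma 1 then gives
$$
0\le\Delta(P_t)=\Delta(\Sigma_t^F)-\ell+f(p_t)-f(\hat p)\le\delta-\ell/2+C_1\omega
$$
for an absolute constant $C_1$, whose derivation used only $\delta\le1$. Consequently, using (4) for the last bound,
$$
\ell=\mathcal O(\delta),\qquad|\hat p-p_t|=\mathcal O(\omega/\sqrt\gamma),\qquad\|P_t-\Omega(\hat p)\|_F=\mathcal O(\sqrt\delta).\tag{14}
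$$

*Update.* Let $V_t=(1+b)\Sigma_{t|t}$ and $\tilde p=(1+b)\hat p/(1+b\hat p)$. By (4) and Lemma 2,
$$
\Delta(V_t)\le\Phi(V_t,\Omega(\tilde p))\le\Phi(P_t,\Omega(\hat p))=\Delta(P_t).
$$
Moreover,
$$
V_t-\Omega(\tilde p)=(1+b)\big(I+b\Omega(\hat p)\big)^{-1}\big(P_t-\Omega(\hat p)\big)(I+bP_t)^{-1}.
$$
This differs from $P_t-\Omega(\hat p)$ by $\mathcal O(\eta\sqrt\delta)$ in norm. As $\phi'(P_t-\Omega(\hat p))\phi=0$, we get $\phi'V_t\phi=\tilde p+\mathcal O(\eta\sqrt\delta)$.

*Forecast.* Lemma 3 gives $\Delta(\Sigma_{t+1}^F)\le(1-\gamma/2)(\delta+C_1\omega)\le\delta$. It also gives
$$
|p_{t+1}-\Psi(p_t)|=\mathcal O(\omega/\sqrt\gamma+\eta\sqrt\delta)\le\eta/10
$$
for small $c$. By (9), this proves (13) at time $t+1$. It also shows that $p_t\in[3,4]$ from some nonrandom time on.

*Stability.* For small $c$, (14) gives $\|P_t-\Omega(p_t)\|\le1/10$. Once $p_t\ge3$, the matrix $F_t$ in (6) satisfies
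$$
\|F_t\|\le\lambda\max\Big\{\frac1{1+3b},\sqrt{1-\gamma}\Big\}+\frac{\lambda b}{10}\le1-\frac\eta2,
$$
where we used $\lambda\le1+3\eta/4$. In Model I, $K_t$ and $I-K_t$ have norm at most 1. By (6), $z_t$ is bounded in mean square, and hence so is $x_t-\mu_{t|t}=(I-K_t)(z_{t-1}+w_t)-K_tv_t$. ∎

*Proof of Proposition 4.* For indices $i,j$ of the first field, $\psi_i^2\psi_j^2\ge1/(2m^2)$. Applying (2) to these $m$ indices shows that Lemma 4 holds with $\omega=(1-N_0/m)^2/2$. By assumption, $\eta\le\gamma\omega/20000$.

The proof of (11) in the case $p\le5$ therefore applies unchanged. We have $\Phi_1=f(1+2\eta)\le1/1000$. Whenever $\Phi_t\le1/1000$, (10) gives $p\le21/20$, so (11) holds and $\Phi_{t+1}\le1/1000$. The remaining steps are those of the proof of Proposition 2. ∎

*Proof of Proposition 5.* Write $\Sigma_t^F=I+E$ and $\varepsilon=\|E\|_F$. We first show that there is an absolute constant $C\ge1$ such that, for $\varepsilon\le1/C$, all three filters satisfy
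$$
\|P_t-I\|_F\le C\varepsilon,\qquad\Big\|(1+b)\Sigma_{t|t}-I-\frac{T\circ E}{1+b}\Big\|_F\le C\varepsilon^2.\tag{15}
$$
Matrix remainders below are in the Frobenius norm, with absolute constants.

For a zero-one matrix $T$ and symmetric $Y$, let $\mathcal T(Y)$ be the upper triangle of $T\circ Y$ with its diagonal halved. Then $\mathcal T(Y)+\mathcal T(Y)'=T\circ Y$.

*Vecchia and tapered filters.* Let $E_i=E[\mathcal K_i,\mathcal K_i]$ and $\varepsilon_i=\|E_ie\|$, so that $\sum_i\varepsilon_i^2\le\varepsilon^2$. We have
$$
(I+E_i)^{-1}e=e-E_ie+\mathcal O(\varepsilon\varepsilon_i).
$$
The column (3) thus equals $e-E_ie+\frac12E[i,i]\,e+\mathcal O(\varepsilon\varepsilon_i)$. Summing the squared remainders gives $U=I-\mathcal T(E)+\mathcal O(\varepsilon^2)$, and so
$$
UU'=I-T\circ E+\mathcal O(\varepsilon^2),\qquad P_t=I+T\circ E+\mathcal O(\varepsilon^2).
$$
For tapering, the second identity holds without remainder. The exact update satisfies $(1+b)\Sigma_{t|t}-I=(I+bP_t)^{-1}(P_t-I)$, which proves (15) for these two filters.

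*NNV filter.* Write $UU'+bI=(1+b)(I+Y)$, so that $Y=-(T\circ E)/(1+b)+\mathcal O(\varepsilon^2)$. The incomplete Cholesky equations for $\tilde U=\sqrt{1+b}\,(I+X)$ are
$$
X=\mathcal T(Y-XX').
$$
If $\|Y\|_F\le1/8$, the right side is a contraction of the ball $\|X\|_F\le2\|Y\|_F$ into itself. At its fixed point, $I+X$ has a positive diagonal. The incomplete Cholesky recursion determines such a solution entry by entry, so it returns this one and does not break down.

The admissible choice $(I-X')/\sqrt{1+b}$ for $\hat L$ has residual $(X')^2$. The minimizer thus has residual $\mathcal O(\varepsilon^2)$, which gives $\sqrt{1+b}\,\hat L=I-X'+\mathcal O(\varepsilon^2)$. Hence
$$
(1+b)\hat L\hat L'=I-T\circ Y+\mathcal O(\varepsilon^2),
$$
and (15) follows.

*Iteration.* Let $\kappa=\gamma\omega$. Splitting a matrix $Y$ into blocks along $\phi$ and $\phi^\perp$ shows that
$$
\|WYW'\|_F^2\le(1-\gamma)\|Y\|_F^2+\gamma(\phi'Y\phi)^2.
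$$
For $Y=T\circ E$, we have $\|Y\|_F\le\varepsilon$ and $(\phi'Y\phi)^2\le(1-\omega)\varepsilon^2$. The right side is then at most $(1-\kappa)\varepsilon^2$. Since
$$
\Sigma_{t+1}^F-I=(1+\eta)W\big((1+b)\Sigma_{t|t}-I\big)W'+2\eta\phi\phi',
$$
(15) yields
$$
\|\Sigma_{t+1}^F-I\|_F\le(1+\eta)\big(1-\kappa/2+C\varepsilon\big)\varepsilon+2\eta.
$$

Take $c=1/(100C)$ and $\varepsilon_*=\kappa/(20C)$. If $\varepsilon\le\varepsilon_*$, the right side is at most $(1-2\kappa/5)\varepsilon_*+2\eta\le\varepsilon_*$. At $t=1$, we have $\varepsilon=2\eta\le\varepsilon_*$. Therefore, $\|P_t-I\|\le C\varepsilon_*\le1/20$ for all $t$, and Lemma 5 applies. ∎
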